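# On the Joint Testability of Untestable Assumptions in Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

No dataset can refute the claim that a variable is independent of its own missingness indicator given some other variables. Analysts commonly make one such claim for each incomplete variable, and we ask when these claims can be refuted together. We attach a directed graph to the claims and give a syntactic condition on its chordless cycles. If the condition fails, some dataset refutes the claims. If it holds, no dataset does, provided that one configuration, called a fork, is absent. An example shows that this proviso cannot be dropped. For fork-free claims, joint testability can be decided in polynomial time. When only substantive variables are conditioned on, the claims are jointly untestable exactly when each strong component of the graph is a clique or a cycle whose members share their remaining covariates.

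## 1 Introduction

Mohan & Pearl (2014) identified an impediment to testing models with missing data: the conditional independence (CI) $X \perp\!\!\!\perp R_x \mid C$ cannot be refuted, because the missing values of $X$ can always be filled in to resemble the recorded ones. That argument treats one statement at a time. An analyst who imputes by chained equations (van Buuren, 2007), however, chooses a predictor set for every incomplete variable. The values filled in for one variable then enter the conditioning sets of the others, and the statements may conflict. In this paper we ask which sets of individually untestable statements are jointly testable.

Several untestable models are known. They include Missing At Random (MAR) (Gill et al., 1997), the permutation models of Robins (1997), and the no-self-censoring (NSC) model (Shpitser, 2016; Sadinle & Reiter, 2017). Sadinle & Reiter (2018) showed how to stack such models in sequence. Nabi & Bhattacharya (2023) derived tests for submodels of the permutation and NSC models. Saki & Faghihi (2026) proved that permutation models are the only finite missing-data DAG models that are untestable and identify the target law. None of these works gives a criterion for arbitrary conditioning sets, which need not come from a DAG or identify anything.

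Section 2 states our criterion, and Section 3 proves its necessity. Sections 4 and 5 prove its sufficiency in the absence of forks. Section 6 gives explicit answers for three classes of conditioning sets. One of these answers exhibits cyclic untestable models, and another is a converse to the sequential construction. Section 7 shows that forks can create further tests.

## 2 Preliminaries: Families and Conditioning Graphs

The substantive variables $V=V_o\cup V_m$ are fully or partially observed. Each $X_i\in V_m$ has an indicator $R_i$, equal to 1 when $X_i$ is missing, and a proxy $X_i^*$. A *completion* of a manifest distribution $P(V_o,V^*,R)$ is an underlying distribution $Q(V,R)$ that produces it. Completions may have zero cells. We write $A+x$ and $A-x$ for $A\cup\{x\}$ and $A\setminus\{x\}$.

**Definition 1 (Joint testability).** *A set of CIs among the variables in $V\cup R$ is testable if, for some finite nonempty ranges of the substantive variables, there is a manifest distribution none of whose completions satisfies all the CIs.*

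Untestability is thus nonparametric: it must hold for all finite ranges, including one-point ranges. For fixed ranges, the manifest distributions that have a satisfying completion form a compact set. Every refuting distribution below can therefore be perturbed to a strictly positive one, and can be detected by a consistent test (Simas et al., 2026, Theorem 1).

**Example 1.** *Consider $X\perp\!\!\!\perp R_x\mid Y,Z$ and $Y\perp\!\!\!\perp R_y\mid X$ with the data of Table 1. In the last record, the first statement forces $X=Y$, whereas the second forces $Y$ to be uniform given $X$. Hence the pair is testable.*

| $X^*$ | $Y^*$ | $Z$ | $P$ |
|---|---|---|---|
| 0 | 0 | 0 | 1/5 |
| 1 | 1 | 0 | 1/5 |
| 0 | 1 | 1 | 1/5 |
| 1 | 0 | 1 | 1/5 |
| ? | ? | 0 | 1/5 |

Table 1: Data that refute a pair of untestable statements.

A **family** is a set of statements $X_i\perp\!\!\!\perp R_i\mid C_i$, $i\in I$, about distinct variables $X_i$. The sets $C_i$ may contain any other substantive variables and indicators. Only families need to be studied.

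**Lemma 1.** *A set of nontrivial CIs that is not a family is testable.*

*Proof.* Suppose some statement has elements $a,b$ on opposite sides that are not a variable and its own indicator. Let $a=b$ be a fair coin and make everything else constant. This refutes the statement.

Otherwise the set contains $X\perp\!\!\!\perp R_x\mid C$ and $X\perp\!\!\!\perp R_x\mid C'$ with some $w\in C\setminus C'$. Make everything except $X,R_x,w$ constant. Let $X=w$ be a fair coin when $R_x=0$, and let $w=0$ when $R_x=1$. The first statement forces every missing $X$ to be 0, which violates the second. □

The **conditioning graph** of a family has vertex set $I$ and an edge $h\to j$ whenever $X_h\in C_j$. It is not an m-graph and may have cycles. A directed cycle, of length at least two, is *chordless* if there are no other edges among its vertices. For $j$ on such a cycle, let $j^-$ be its predecessor and let $E_j=C_j-X_{j^-}$.

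**Definition 2 (Crown).** *A nonempty set $K$ of vertices of a chordless cycle is a crown if the following hold.*

- *(C1) Either $E_p$ is the same for all $p\in K$, or $K=\{p,q\}$ and $E_p+R_p=E_q+R_q$.*
- *(C2) Every other vertex $j$ of the cycle satisfies $E_j+R_j\subseteq E_p$, where $p$ is the nearest vertex of $K$ before $j$.*

*A family is crowned if each of its chordless cycles has a crown.*

The *rank* $\rho(j)$ is the number of indicators in $C_j$. A crown consists of the vertices of largest rank on its cycle. It also has the following property.

> (P) If a vertex off the cycle is a parent of a vertex on the cycle, it is a parent of every crown vertex.

**Definition 3 (Fork).** *A fork is a chordless cycle with a two-element crown $\{p,q\}$, together with a vertex $w$ such that $X_{p^-},X_{q^-}\in C_w$, while $R_w$ and all other elements of $C_w$ lie in $C_p\cap C_q$.*

**Theorem 1.** *Every untestable family is crowned. A fork-free family is untestable if and only if it is crowned, and for fork-free families this can be decided in polynomial time.*

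**Example 2.** *Two statements that condition on each other's variables are untestable exactly when $E_1=E_2$, or $E_1+R_1=E_2+R_2$, or $E_1+R_1\subseteq E_2$, or $E_2+R_2\subseteq E_1$. These cases correspond to MAR, NSC and the two permutation models. Example 1 becomes untestable if $Z$ is added to the second statement or removed from the first.*

## 3 Testability of Cycles without a Crown

The constructions in this section impose conditionals around a cycle that no joint distribution can satisfy. This device is familiar from compatibility problems (Vorob'ev, 1962; Arnold & Press, 1989; Berrett & Samworth, 2023). Here the conditionals themselves depend on the completion, so they must first be forced.

We use unnormalized weights. For statement $i$, call a record a *donor* if $R_i=0$ and a *recipient* if $R_i=1$.

**Lemma 2.** *Let a completion satisfy statement $i$. Among the records with a given value of $C_i$, suppose that recipients weigh at most $\theta M$, donors with $X_i=x$ weigh at least $M-e$, and other donors weigh at most $e$. Then recipients with $X_i\ne x$ weigh at most $\theta e$.*

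*Proof.* This is clear if $e\ge M$. Otherwise the fraction of donors with $X_i\neq x$ is at most $e/M$, and recipients have the same fraction. □

**Theorem 2.** *A family is testable if one of its chordless cycles has no crown.*

*Proof.* Label the cycle $[n]=\{1,\dots,n\}$ in order, and use only its statements. The only possible crown consists of the vertices whose sets $E_i$ contain the most of $R_1,\dots,R_n$. These indicators also decide which alternative of (C1) can apply. After that, (C1) and (C2) can be checked one element at a time.

Hence we can keep at most one element $z$ of $\bigcup E_i$ besides $R_1,\dots,R_n$, delete the rest, and still have no crown. Make the deleted elements constant, and make $z$ binary and always known. If $z$ is an indicator, give its variable a one-point range.

Write $i$ for $R_i$, and let $\Omega$ be $[n]$ together with $z$, if one was kept. The *pattern* of a record is the set of elements of $\Omega$ that equal 1. Let each $X_i$ range over $\mathbb Z_3$. The shifts $s_i=X_i-X_{i^-}$ sum to zero in every completed record.

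**Case 1: some inclusion-maximal set $W=E_i$ and some $l\in[n]\setminus W$ satisfy $E_l\ne W$.**

We specify records by *intended* values, which are then masked according to the pattern.

- Each pattern $\omega\neq W$ contained in some $E_j$ has weight $\epsilon^{|\omega|}$. Its intended values are all equal and uniform.
- Pattern $W$ has weight $\eta=\epsilon^{n+1}$. Its intended values are uniform subject to $s_i=1$, $s_l=-1$ and all other shifts being zero.
- Pattern $\Omega$ has weight $\eta\sqrt\epsilon$ and no intended values.

The *rule* at $j$ is $s_j=0$, except that the rule at $i$ is $s_i=1$ in patterns containing $W$. Intended values obey every rule, except the rule at $l$ in pattern $W$, where $X_l$ is recorded.

Suppose a completion satisfies the statements. Let $e$ be the weight of the records outside pattern $\Omega$ that differ from their intended values. Each of them has a recorded cycle variable, so it breaks a rule at a missing one. Every record of pattern $\Omega$ also breaks a rule, since its shifts sum to zero.

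Fix $j$, a value of $X_{j^-}$, and a value $c\subseteq E_j$ of the remaining conditioning variables. Pattern $c$ supplies donors intended to have this value of $X_{j^-}$ and to obey the rule at $j$. Their weight $M$ is a third of the weight of $c$. Recipients have patterns strictly containing $c$. They weigh $O(\epsilon)M$ if $c\ne W$, and $O(\sqrt\epsilon)M$ if $c=W$.

Donors that break the rule weigh at most $e$ if $j\neq l$. If $j=l$, they weigh at most $e+\eta$, and $c\ne W$. Summing Lemma 2 over all choices gives
$$e+\eta\sqrt\epsilon\;\le\;O(\sqrt\epsilon)\,e+O(\epsilon)\,\eta ,$$
with constants depending only on $n$. This is impossible for small $\epsilon$.

From now on assume that Case 1 does not apply. Let $W_1,\dots,W_t$ be the distinct maximal sets among the $E_i$, and put $K_a=[n]\setminus W_a$. Then $E_l=W_a$ for all $l\in K_a$, and the sets $K_a$ are nonempty and disjoint. If $t=1$, then $K_1$ is a crown. So $t\ge2$.

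**Shortening the cycle.** Let $K$ be a union of at least two of the sets $K_a$. As *background*, take every pattern $\omega$ contained in some $E_l$ with $l\notin K$. Give it weight $\epsilon^{|\omega|}$ and equal, uniform intended values. As *foreground*, take any records whose patterns contain $[n]\setminus K$, with total weight $\epsilon^{n+1}$.

Foreground records are never donors for $l\notin K$. For $i\in K$ they never agree with a background record on $E_i$, because $E_i\supseteq[n]\setminus K$. The estimate above, with the rules $s_j=0$, therefore gives $e\le O(\epsilon)e$ for the background. So $e=0$.

It follows that $s_l=0$ in the foreground for every $l\notin K$. The foreground must then satisfy the statements of the shorter cycle on $K$, and it suffices to refute those.

**Case 2: after renumbering, $W_2\setminus W_1$ has at least two elements.**

Shorten the cycle to $K_1\cup K_2$. Choose $p\in K_1$ whose successor $q$ lies in $K_2$, and choose $k\in W_2\setminus W_1$ with $k\ne p$. Use the five patterns $\emptyset,\{k\},K_1,K_2,K_1\cup K_2$. In each record let the recorded values equal a uniform $x$, except that $X_p=x+1$ in pattern $\{k\}$. The statements force the following, in order.

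1. In pattern $\{k\}$, if $k\in K_1$, then $X_k=x$, since the only donors have pattern $\emptyset$.
2. In pattern $K_1$, all variables other than $X_p$ equal $x$. For each $x$, both $X_p=x$ and $X_p=x+1$ occur.
3. In pattern $K_2$ all shifts vanish, since the only donors have pattern $\emptyset$.
4. In pattern $K_1\cup K_2$, whose donors have patterns $K_1$ and $K_2$, all shifts other than $s_q$ vanish, and $s_q=-1$ with positive probability.

The last conclusion is impossible.

In the remaining cases, each $W_a$ is $\Omega$ minus a single cycle vertex. Put $f(x,0)=x$ and $f(x,1)=x^2$. We reduce both cases to the pair
$$X_p\perp\!\!\!\perp R_p\mid X_q,R_q,\qquad X_q\perp\!\!\!\perp R_q\mid f(X_p,R_p),R_p. \tag{1}$$

To refute (1), let $(X_p,X_q)$ be uniform on the six unequal pairs in pattern $\emptyset$. Let $X_q$ be uniform in pattern $\{p\}$, let $X_p$ be uniform on $\{0,1\}$ in pattern $\{q\}$, and give pattern $\{p,q\}$ positive weight. The completed pattern $\{p\}$ is uniform on the same six pairs. The completed pattern $\{q\}$ is uniform on $(0,1),(0,2),(1,0),(1,2)$.

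By the first statement, pattern $\{p,q\}$ is confined to these four pairs. If $X_p\ne0$ occurred there, the second statement would require it to occur with $X_q=1$, which is excluded. So $X_p=0$. The second statement then makes $X_q=2$ occur, and the first makes $(1,2)$ occur, a contradiction.

**Case 3: $t=2$.**

Write $K_1=\{p\}$ and $K_2=\{q\}$. Since $\{p,q\}$ is not a crown, after exchanging names some $j$ strictly between $p$ and $q$ has $p\in E_j$. Take the last such $j$.

Use the background for $K=\{p,q\}$, but intend $X_j,\dots,X_{q^-}$ to equal $f(x,R_p)$ and all other variables to equal a uniform $x$. Change the rule at $j$ to $X_j=f(X_{j^-},R_p)$. No background pattern contains both $p$ and $q$, so the rule at $q$ is needed only when $R_p=0$.

By the choice of $j$, the intended predecessor value is uniform in every donor pattern used in the estimate. So again $e=0$. The foreground has $X_{q^-}=f(X_p,R_p)$ and $X_{p^-}=X_q$, and must satisfy (1).

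**Case 4: $t\ge3$.**

Shorten to a cycle $p\to j\to q\to p$ in which each statement conditions on both other indicators. Include the following records with $X_j$ recorded.

- In patterns $\emptyset$ and $\{q\}$, the recorded values are equal and uniform.
- In pattern $\{p\}$, $X_q$ is uniform and $X_j=X_q^2$.
- In pattern $\{p,q\}$, $X_j$ is uniform on $\{0,1\}$.

Statements $p$ and $q$ force $X_p=X_q$ in patterns $\{p\}$ and $\{q\}$, and then in $\{p,q\}$. In that last pattern, statement $q$ makes $X_q$ a uniform square root of $X_j$. Thus all four patterns have $X_j=f(X_p,R_p)$, with every value of $X_p$ occurring. Statement $j$ transfers this relation to the records with $X_j$ missing, which must therefore satisfy (1). □

## 4 Structure of Crowned Families

We now show that a crowned family can be dismantled piece by piece, much as a chordal graph is dismantled through simplicial vertices (Dirac, 1961).

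A vertex $p$ **absorbs** an edge $h\to j$ if $(C_j-X_h)+R_j\subseteq C_p$. This implies $\rho(j)<\rho(p)$. Let $H_p$ be the smallest set that contains $p$ and contains $j$ whenever $j$ is not a parent of $p$ and $p$ absorbs an edge from $H_p$ to $j$. Let $\bar H_p$ consist of $p$ and the heads of all edges from $H_p$ that $p$ absorbs.

No vertex of $H_p$ is a parent of $p$. Hence each $j\in\bar H_p-p$ has exactly one parent in $H_p$, and its other parents are parents of $p$. In particular, $H_p$ is a tree rooted at $p$.

A **hop** from $p$ to $q$ is a path from $p$ in this tree, followed by an edge into $q$ that $p$ does not absorb. We call $p$ its *leader*, and note that $q\notin H_p$. An arc of a chordless cycle between distinct consecutive crown vertices is a hop. Call such hops *good*. They have two properties.

- (G1) If a good hop from $p$ ends with $u\to q$, then $\rho(p)=\rho(q)$, and every parent of $q$ other than $u$ is a parent of $p$, by (P).
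- (G2) A good hop is determined by its last edge $u\to q$. Indeed, by (P), the predecessor of each cycle vertex other than $q$ is its only parent that is not a parent of $q$. This determines the cycle, and the ranks determine the crown.

**Lemma 3.** *In a crowned family, every hop in a closed chain of hops is good.*

*Proof.* Take a counterexample with fewest edges. View it as a closed walk in which hop $a$ occupies the positions from its leader $p_a$ to its last tree vertex $u_a$, followed by the edge $u_a\to p_{a+1}$. Indices are cyclic. The leaders are distinct, since otherwise the chain splits into two shorter ones.

A *shortcut* is an edge $h\to p_b$ whose tail is taken at a position of the walk other than the last position of hop $b-1$. If this position lies in hop $a$, then $a\neq b$. If moreover $p_a$ does not absorb the shortcut, it ends a new hop from $p_a$. The new hop and hops $b,\dots,a-1$ form a shorter closed chain, so they are all good.

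*Step 1: if a hop contains a vertex that is repeated on the walk, some shortcut has a head whose rank is at least that of the hop's leader.*

Among such hops, let hop $a$ have the leader of largest rank. Then $p_a$ is not repeated, since another occurrence would lie inside a hop with a leader of larger rank. Let $v$ be the first repeated vertex of hop $a$. Another occurrence of $v$ has a different predecessor, which must be a parent of $p_a$. This gives a shortcut into $p_a$.

*Step 2: there is no shortcut.*

Suppose otherwise, and call a shortcut *top* if its head has the largest rank among heads of shortcuts. Let $h\to p_b$ be top, with $h$ in hop $a$. If $p_a$ absorbed it, then $\rho(p_a)>\rho(p_b)$. By Step 1, $h$ would not be repeated, so $h\ne u_{b-1}$. Then $u_{b-1}\to p_a$ would be a shortcut with a head of larger rank. Hence every top shortcut ends a good hop, and $\rho(p_a)=\rho(p_b)$.

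We may assume $h\ne u_{b-1}$. For if $h=u_{b-1}$, walk backward from the two occurrences. By Step 1, $p_a$ is not repeated, so the two walks part at a vertex of the new hop. That vertex has a parent $h'$ on the walk that is off the new hop's cycle. By (P), $h'\to p_b$ is a top shortcut, and $h'\neq u_{b-1}$.

Now hops $b,\dots,a-1$ are good. By (G1), $u_{b-1}\to p_a$ is also a top shortcut, so hops $a,\dots,b-2$ are good. This second shortcut ends a good hop from $p_{b-1}\neq p_{a-1}$, so $u_{b-1}\ne u_{a-1}$ by (G2). By (G1) again, $u_{a-1}\to p_{b-1}$ is a top shortcut, which makes hop $b-1$ good. Thus all hops are good, a contradiction.

*Step 3: conclusion.*

By Steps 1 and 2, no vertex is repeated, and each leader has just one parent in the vertex set $U$ of the walk. Take a chordless cycle $S\subseteq U$ and a vertex $j$ of its crown.

Suppose $j$ has only one parent in $U$. By (P), no edge enters $S$ from $U\setminus S$, so the walk is $S$. Crown vertices have largest rank and are therefore leaders. By (C2), their hops run to the next crown vertex. So all hops are good, a contradiction.

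Hence $j$ lies inside a hop from some leader $p$. Its parents in $U$ are its tree parent $v$ and the unique parent $h$ of $p$ in $U$. Let $T$ be the tree path from $p$ to $j$. A vertex of $T$ has no parents in $U$ other than $h$ and its predecessor on $T$. Following $S$ backward from $j$, we therefore reach $h$. Since $S$ is chordless, $h\to j$ is an edge of $S$ and $v\notin S$.

By (P), the set $S\cup T$ contains all its parents in $U$, so $U=S\cup T$. The hop from $p$ ends at a leader $q\notin T$, so $q\in S$. Having only one parent in $U$, the vertex $q$ is not a child of $v$, and by (P) it is not in the crown. Therefore
$$E_q+R_q\subseteq (E_j+R_j)-X_v\subseteq C_p .$$
So $p$ absorbs the last edge of its own hop, a contradiction. □

The *hop graph* has an arrow from $p$ to $q$ whenever there is a hop from $p$ to $q$. A strong component of this graph is *terminal* if no hop leaves it.

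**Definition 4 (Block).** *A terminal component $B$ is a block if it has one of the following forms, for a set $D$ and, when $|B|\ge2$, variables $Y_p=X_{u_p}$ with $u_p\in H_p$.*

| Form | Conditioning sets |
|---|---|
| single | $B=\{p\}$ and $C_p=D$ |
| ring | $C_p=D+Y_{p'}$, where $p'$ precedes $p$ in a cyclic order of $B$ |
| MAR clique | $C_p=D\cup Y_{B-p}$ |
| NSC clique | $C_p=D\cup Y_{B-p}\cup R_{B-p}$ |

*A block is separated if the sets $\bar H_p$, $p\in B$, are disjoint. A family is reducible if it is empty, or if removing the statements of some separated block leaves a reducible family.*

**Lemma 4.** *In a crowned family, every terminal component is a block. If the family is fork-free, this block is separated.*

*Proof.* Let $|B|\ge2$. By Lemma 3, all hops within $B$ are good, so its members have equal rank. Hence every edge $u\to p$ with $u\in H_q$ and $p,q\in B$ ends a hop. Call such a vertex $u$ an *outlet*. By (G2), it has a unique *owner* $o(u)=q$. Let $\Pi(p)$ be the set of outlets that are parents of $p$.

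The cycle of this hop has its whole crown in $B$, so the predecessor $u'$ of $q$ on the cycle is an outlet. By (P),
$$\Pi(o(u))=\Pi(p)-u+u',\qquad u'\notin\Pi(p). \tag{2}$$
Thus all the sets $\Pi(p)$ have the same size. If this size is 1, each member is entered by exactly one hop from $B$. Then $B$ is the crown of one cycle, and (C1) makes it a ring or an NSC clique.

If the size is at least 2, fix $p$ and $u\in\Pi(p)$, and put $\Lambda=\Pi(p)+u'$. Any $h\in\Pi(p)-u$ lies in $\Pi(o(u))$, so (2) gives $u'\in\Pi(o(h))$. Hence $\Pi(o(v))=\Lambda-v$ for all $v\in\Pi(p)$. The same holds for $v=u'$, because (2) gives $\Pi(o(u'))\supseteq\Pi(p)-v$ for every $v\in\Pi(p)$.

Every hop from $B$ into an owner of an element of $\Lambda$ thus starts at another such owner. So these owners exhaust $B$, each member $p$ owns exactly one outlet $u_p$, and any two members are joined by a good hop.

Put $F_p=C_p\setminus Y_B$. By (C1), each pair satisfies $F_p=F_q$ or $F_p+R_p=F_q+R_q$. Suppose $F_p=F_s$ and $F_p+R_p=F_q+R_q$ for distinct $p,q,s$. Then $R_q\in F_s$, so $F_s+R_s=F_q+R_q=F_p+R_p$. This gives $R_s\in F_s$, which is impossible. Hence one alternative holds for all pairs, and $B$ is a MAR or NSC clique.

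Finally, suppose $\bar H_p$ and $\bar H_q$ meet, and take a common vertex $w$ nearest to $q$. Its parents $v\in H_q$ and $v'\in H_p$ are distinct. Absorption gives $v\to p$ and $v'\to q$. By (2), $v'$ precedes $q$ on the cycle of the hop ending with $v\to p$. That cycle therefore has crown $\{p,q\}$, and it forms a fork with $w$. □

Being crowned and being fork-free both pass to subfamilies. Hence every crowned, fork-free family is reducible.

## 5 Impediments to Joint Testability

**Theorem 3.** *Every reducible family is untestable.*

Filling in the blocks one after another does not suffice, because a later block may change the conditioning variables of an earlier one. We first design an imputation rule for one block that can avoid prescribed values. We then combine the rules by a fixed-point argument.

Number the blocks so that $B_b$, with its set $D_b$, is a separated block of the family on $B_1\cup\dots\cup B_b$, for $b=1,\dots,L$. The trees of its members are taken in that family. A *cell* is a joint value of $(V,R)$.

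### 5.1 Imputing one block

Fix a block $B$ with set $D$. Given a cell, let $T_p$ consist of $p$ and those $v\in H_p$ whose tree path from $p$ has all its vertices after $p$ missing. The value of $D$ determines $T_p$. Call $p$ *live* if $|B|\ge2$ and $u_p\in T_p$. Put $Z_p=(X_p,Y_p)$ if $p$ is live, and $Z_p=X_p$ otherwise.

The *view* of the cell is a pair $(\kappa,\xi)$. Here $\xi$ lists $Z_p$ for the missing members $p$, and $\kappa$ lists $D$, $R_B$ and the remaining variables $Y_p$.

A *weighting* $\gamma$ gives each $p$ a function $\gamma_p(z_p)\in[0,1]$ whose maximum over $z_p$ is 1. It may depend on $D$ and, in an NSC clique, on $R_{B-p}$.

**Lemma 5.** *For each $\epsilon>0$ there is a probability kernel $\nu(\xi\mid\kappa)$, depending continuously on a distribution $Q$ and a weighting $\gamma$, with the following properties.*

*(a) $\nu(\xi\mid\kappa)>0$ only if $\gamma_p(z_p)>0$ for every missing $p$.*

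*(b) Suppose that for each $\epsilon$ we have a pair $(Q,\gamma)$ such that*

- *(i) $\gamma_p(Z_p)=1$ almost surely on $R_p=0$, for each $p\in B$;*
- *(ii) $Q(\kappa,\xi)=Q(\kappa)\,\nu(\xi\mid\kappa)$.*

*Then every limit point of these distributions as $\epsilon\to0$ satisfies the statements of $B$.*

*Proof.* Work at a fixed value of $D$, with $Q$ unnormalized. For live $p$, put $\gamma_p(y_p)=\max_{x_p}\gamma_p(x_p,y_p)$. The kernel has two stages. The first draws $Y_p$ for the live missing members, using only values with $\gamma_p(y_p)>0$. The second draws each missing $X_p$ not yet determined, with probability proportional to
$$\gamma_p(z_p)\,\big(Q(z_p,c_p,R_p=0)+\epsilon\big).$$
The second stage is undefined only where the first has probability zero, so the product is continuous whenever the first stage is.

Under (i), the displayed weight is $Q(z_p,c_p,R_p=0)+O(\epsilon)$. By (ii), a limit point satisfies $X_p\perp\!\!\!\perp R_p\mid C_p$ if $p$ is not live, and $X_p\perp\!\!\!\perp R_p\mid C_p,Y_p$ if it is. By the contraction axiom, it remains to arrange $Y_p\perp\!\!\!\perp R_p\mid C_p$ for live $p$.

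In a clique, we further fix $Y_p$ for the members that are not live. In an NSC clique, we fix their indicators too. Let $r$ denote the set of live missing members, and put $m(y_{-r},r)=Q(y_{-r},r)$. For the rest of the proof, $\nu$ denotes the first stage.

*Ring.* Define
$$k_p(y_p\mid y_{p'})\propto\gamma_p(y_p)\big(Q(y_{p'},y_p,R_p=0)+\epsilon\big).$$
If $r\ne B$, start at a member outside $r$ and draw the $Y_p$, $p\in r$, from $k_p$ in cyclic order. If $r=B$, draw $y$ with probability proportional to
$$\sum_{s\subsetneq B}m(y_{-s},s)\,\nu(y_s\mid y_{-s},s)\prod_{p\notin s}\gamma_p(y_p)\;+\;\epsilon\prod_{p}\gamma_p(y_p).$$
Under (i) and (ii), this is $Q(y,\,r\ne B)+O(\epsilon)$.

In the limit, the required statements hold on the event $r\neq B$. If that event is null, there are no donors and nothing to prove. Otherwise the records with $r=B$ have the same law of $Y$ as those with $r\ne B$, so adding them preserves the statements.

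*NSC clique.* We adapt the recursion of Sadinle & Reiter (2017). Define positive continuous functions
$$\phi_r(y_{-r})=\frac{m(y_{-r},r)+\epsilon}{\sum_{y_r}\prod_{p\in r}\gamma_p(y_p)\prod_{s\subsetneq r}\phi_s(y_{-s})},$$
and let $\nu$ be proportional to the summand in the denominator. Consider
$$\mu(y,r)=\prod_{p\text{ live}}\gamma_p(y_p)\prod_{s\subseteq r}\phi_s(y_{-s}).$$
No factor depends on both $y_p$ and $R_p$, so $\mu$ satisfies the required statements. Also $\mu=(m+\epsilon)\,\nu\prod_{p\notin r}\gamma_p$. Under (i) and (ii), this is within $\epsilon$ of $Q$.

*MAR clique.* Let $J(m,\nu)$ be the mutual information of $Y$ and $r$ under $m\nu$, multiplied by the total mass of $m$. It is continuous, and convex in $\nu$. The unique minimizer $\nu_0$ of $J+\epsilon\|\nu\|^2$ is therefore continuous in $m$.

To define $\nu$, first draw from $\nu_0$. Then, independently for each $p\in r$, keep $y_p$ with probability $\gamma_p(y_p)$, and otherwise redraw it in proportion to $\gamma_p$. Under (i), applying this last operation to the live members outside $r$ would change nothing. It is thus a channel acting on $Y$ alone, and the data processing inequality gives
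$$J(m,\nu)\le J(m,\nu_0)\le\min J(m,\cdot)+O(\epsilon).$$
So a limit point minimizes $J$ for its own $m$.

We finish with an information-theoretic form of the argument of Gill et al. (1997). Let $\pi$ be the law of $Y$ at the limit point, so that $J=\sum_rQ(r)\,\mathrm{KL}(Q(\cdot\mid r)\,\|\,\pi)$. Replace $\nu$ by $\pi(y_r\mid y_{-r})$ while holding $\pi$ fixed. This lowers the sum strictly unless the two kernels agree wherever $m>0$, and the new value of $J$ is at most the new sum. So the kernels agree, and $Q(r\mid y)$ depends only on $y_{-r}$. Summing over $r\ni p$ shows that $Q(R_p=1\mid y)$ does not depend on $y_p$. □

### 5.2 Combining the blocks

For $a<b$, say that $p\in B_b$ *covers* $a$ if some member of $B_a$ has a parent in $H_p$. Since $B_b$ is terminal, $p$ absorbs every edge from $H_p$ into an earlier block. By separation, at most one member of $B_b$ covers $a$. If $p$ does not cover $a$, the view of $B_a$ involves no variable of $H_p$.

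**Lemma 6.** *Let $p\in B_b$ cover $a$.*

*(a) There is a unique $h\in H_p$ with $X_h\in D_a$. If $h\notin T_p$, the view of $B_a$ does not involve $X_{T_p}$. If $h\in T_p$, that view is a function of $X_{T_p}$, $D_b$ and, when $B_b$ is an NSC clique, $R_{B_b-p}$.*

*(b) If $q\in B_c$ also covers $a$, where $a<c<b$, then $R_q\in D_b$.*

*Proof.* (a) Follow $H_p$ from $p$ to a member of $B_a$, and let $h\to v$ be the first edge that enters $\bigcup_{j\in B_a}H_j$. If $v\in H_j$, then $X_h\in C_j$. Since $h$ lies in none of these trees, $X_h\in D_a$. Absorption gives $(C_j-X_h)+R_j\subseteq C_p$ for all $j\in B_a$, so $h$ is unique.

Thus the view involves only $C_p$, $X_h$ and the missing $X_j$ with $j\in B_a$. Such an $X_j$ is either in $C_p$, or $j$ is a child of $h$ in the tree $H_p$. The view involves no $Y_s$ with $s\in B_b-p$, since $s$ does not cover $a$. Both assertions follow.

(b) Fix $j\in B_a$. By (a), it has parents in both $H_p$ and $H_q$. Follow $H_p$ from $p$ to $j$, and take the first edge that enters $H_q+j$. Its tail lies in $H_p$ and is a parent of $q$. So $p$ absorbs an edge into $q$, and $R_q\in D_b$. □

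When $h\in T_p$ in part (a), we say that $p$ *controls* $a$.

*Proof of Theorem 3.* Fix a manifest distribution and $\epsilon,\delta>0$. For a cell $\omega$ and $a\le b$, let $A_a^b(\omega)$ be the sum of $\delta3^{-c}$ over those $c$ with $a<c\le b$ for which a missing member of $B_c$ covers $a$. This is the error that we allow later blocks to inflict on block $a$.

We define errors $g_b(Q,\omega)\geq0$ recursively in $b$. Each will be continuous in $Q$ and will depend on $\omega$ only through the view of $B_b$. For $p\in B_b$, put
$$e_p(\omega)=\max_{a\text{ controlled by }p}\big(g_a(Q,\omega)-A_a^{b-1}(\omega)\big)^+,$$
where an empty maximum is 0. By Lemma 6, $e_p$ depends only on $X_{T_p}$, $D_b$ and, in an NSC clique, $R_{B_b-p}$.

Choose a continuous function $\psi_b$ with values in $[0,1]$, equal to 1 on $[0,\delta3^{-b}/2]$ and to 0 on $[\delta3^{-b},\infty)$. Let $\gamma_p^0(z_p)$ be the maximum of $\psi_b(e_p)$ over the variables of $X_{T_p}$ outside $Z_p$. Then $\gamma_p=\gamma_p^0+1-\max_{z_p}\gamma_p^0$ defines a weighting. With the kernel of Lemma 5, put
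$$g_b(Q,\omega)=\big(Q(\kappa,\xi)-Q(\kappa)\,\nu(\xi\mid\kappa)\big)^+ .$$

We claim that, for every $Q$ and $b$, the missing entries of any cell can be changed so that $g_a\le A_a^b$ for all $a\le b$. Suppose this has been done for $b-1$. Then $e_p=0$ for all $p\in B_b$, so $\gamma_p=\gamma_p^0$ at the current values of $D_b$ and $R_{B_b}$.

Some $\xi$ with $\nu(\xi\mid\kappa)>0$ satisfies $Q(\kappa,\xi)\le Q(\kappa)\nu(\xi\mid\kappa)$. By Lemma 5(a), each $z_p$ in $\xi$ extends to a value of $X_{T_p}$ with $e_p<\delta3^{-b}$. Write these values into the cell. The sets $T_p$ involved are disjoint and entirely missing, and $\kappa$ does not change. Now $g_b=0$. If a missing member of $B_b$ controls $a$, then $g_a\le A_a^{b-1}+\delta3^{-b}=A_a^b$. All other earlier views are unchanged. This proves the claim.

Let $\Phi(Q)$ be the set of completions supported on the cells with $g_a(Q,\omega)\le A_a^L(\omega)$ for all $a$. Its values are nonempty and convex, and its graph is closed. The completions form a compact convex set, so by the theorem of Kakutani (1941) some completion satisfies $Q\in\Phi(Q)$.

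On the support of this $Q$, every $g_b$ is at most $\delta$. At a cell of the support with $R_p=0$, where $p\in B_b$, we have
$$e_p\le\delta\sum_{c>b}3^{-c}\le\delta3^{-b}/2 ,$$
so condition (i) holds.

Let $\delta\to0$ along a sequence on which $Q$ and the weightings converge. The limit satisfies (i) and $Q(\kappa,\xi)\le Q(\kappa)\nu(\xi\mid\kappa)$ for every block. Summing over $\xi$ turns this inequality into (ii). Finally let $\epsilon\to0$. By Lemma 5(b), a limit point is a completion that satisfies all the statements. □

*Proof of Theorem 1.* Untestable families are crowned, by Theorem 2. Crowned fork-free families are reducible, by Lemma 4, and hence untestable, by Theorem 3.

To decide a fork-free family, repeatedly compute the trees and hops, choose a terminal component, check that it is a separated block, and remove it. Each round takes polynomial time. If every round succeeds, the family is untestable. If a round fails, Lemma 4 shows that the family is not crowned, so it is testable. □

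## 6 Joint Testability in Three Classes of Families

### 6.1 Conditioning on substantive variables only

**Corollary 1.** *Suppose no $C_i$ contains an indicator. The family is untestable if and only if each strong component of its conditioning graph with at least two vertices is a complete digraph or a directed cycle, and its members condition on the same variables outside the component.*

*Proof.* There are no forks and no absorbed edges. So hops are edges, and the blocks must be the strong components. Apply Theorem 2, Lemma 4 and Theorem 3. □

### 6.2 Conditioning on variables together with their indicators

**Corollary 2.** *Suppose that $X_j\in C_i$ implies $R_j\in C_i$ for all $i,j\in I$. The family is untestable if and only if $C_i+X_i+R_i$ is constant on each strong component of its conditioning graph.*

*Proof.* No vertex $p$ absorbs an edge $p\to j$, because $R_p\in C_j$. So hops are edges, and every block is separated. A block with at least two members must be an NSC clique. Conclude as before. □

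**Example 3.** *The statements $X\perp\!\!\!\perp R_x\mid Z$, $\;Y\perp\!\!\!\perp R_y\mid X$ and $Z\perp\!\!\!\perp R_z\mid Y$ are jointly untestable, although each variable is imputed from another incomplete variable in a circle. They become testable if $Y$ is added to the first conditioning set. They also become testable if each conditioning variable is accompanied by its indicator.*

### 6.3 Conditioning on all other substantive variables

Forks can occur in this class, but they do no harm.

**Theorem 4.** *A family with a complete conditioning graph is untestable if and only if it is crowned.*

*Proof.* Necessity is Theorem 2. For sufficiency, fill in the variables outside $I$ arbitrarily, and take a block $B$ from Lemma 4. All trees are trivial. Each $p\in B$ absorbs its edge to each $j\notin B$, so $C_j+X_j+R_j\subseteq D\cup X_B$.

We now use the sequential construction of Robins (1997) and Sadinle & Reiter (2018). Obtain $D^*$ from $D$ by replacing each $X_j$, $j\in I\setminus B$, with its proxy. By Theorem 3, fill in $X_B$ so that the statements of $B$ hold with $D^*$ in place of $D$. By induction, fill in the other variables using only the margin of $(D^*,X_B)$, independently of $R_B$ given these variables. Then $Q(R_B\mid D,X_B)=Q(R_B\mid D^*,X_B)$, so the statements of $B$ hold with $D$. □

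**Corollary 3.** *Suppose every $X_i\in V_m$ has a statement, with $C_i=(V-X_i)\cup S_i$ for a set of indicators $S_i$. The family is untestable if and only if $V_m$ can be partitioned into ordered groups with the following property. Each $S_i$ consists of the indicators of all earlier groups, together with either none or all of the other indicators of its own group, and this choice is the same throughout a group.*

*Proof.* Such families are crowned. Conversely, the blocks removed in the proof of Theorem 4, taken in reverse order, form such a partition. □

In this class, therefore, the only jointly untestable families are those obtained by stacking MAR and NSC groups.

## 7 Tests Created by Forks

A chordless cycle on its own contains no fork. Theorem 1 thus says that a fork-free family is untestable as soon as each of its chordless cycles is. This can fail when forks are present.

**Theorem 5.** *Let $Z$ be fully observed. The following family is crowned and testable:*
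$$W\perp\!\!\!\perp R_w\mid X_1,X_2,X_3,\qquad Y\perp\!\!\!\perp R_y\mid W,Z,$$
$$X_i\perp\!\!\!\perp R_i\mid X_{-i},W,R_w,Y\qquad(i=1,2,3).$$

*Proof.* Every cycle through $Y$ has a chord $W\to X_i$. The chordless cycles are therefore $\{X_i,X_j\}$, crowned by both vertices, and $\{X_i,W\}$, crowned by $X_i$.

Let $X=(X_1,X_2,X_3)$ and $Y$ range over the cube $\{0,1\}^3$. Let $W$ be binary, and let $Z=(Z_0,Z_1)$ be a pair of cube vertices. Call a record *aligned* if $W$ is the parity of $X$.

Include complete records that cover every value of $(X,W,Z)$, have $Y=Z_W$, and are aligned with probability $1/10$ given each value of $X$. Add twenty records of weight 1 in which $W$ and $Y$ are missing:

- For each of the eight vertices $v$, a record with $X=v$ and $Z=(v,v)$.
- For each of the twelve edges, a record showing the two coordinates that are constant on the edge. Its $Z_0$ and $Z_1$ are the even and odd endpoints.

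Suppose a completion satisfies the family. The first two statements force these twenty records to have $Y=Z_W$, and to be aligned with probability $1/10$ given $X$. In particular, at each vertex $v$ they have positive aligned weight, all of it with $Y=v$.

An edge record is unaligned only when $Y$ is one endpoint $v$ and $X$ is the other. No other incomplete record can take this value of $(X,Y)$. So $R_i=1$ with certainty at this value, where $i$ is the direction of the edge. Statement $i$ then forces $R_i=1$ on all the aligned incomplete weight at $X=v$.

No record misses two coordinates of $X$, so this can happen for at most one $i$ at each $v$. Hence at most eight edge records have any unaligned weight. The aligned weight is then at least 4 out of 20, which exceeds $1/10$. □

## 8 Conclusions

Assumptions that are untestable one at a time can be refuted together. A mismatch of one covariate between two mutually dependent imputation models is already enough. We showed that a chordless cycle without a crown always yields a test, and that in fork-free families nothing else does. We also obtained complete answers for three natural classes of conditioning sets.

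Two matters are not settled here. For families that contain forks and whose conditioning graph is not complete, we have proved only the necessary condition, and Theorem 5 shows that it is not sufficient. Our criterion also concerns all finite ranges at once, so a family that it declares testable may be untestable for particular prescribed ranges.
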